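# A Short Proof of a Sufficient Condition for Premonotonicity

Claude

*Autonomous unpublished manuscript*

Alizadeh, Iusem and Sosa Sandoval showed that an operator on $\mathbb R^n$ which has convex domain, is bounded on bounded sets and is monotone outside a bounded set must be premonotone, with an explicit function $\sigma$. We prove their theorem, with the same $\sigma$, by a single short induction. The argument uses monotonicity only between nearby points, and it also yields a formula for the least possible $\sigma$. We then consider their statement that every maximal premonotone operator on the real line contains a maximal monotone one. We give a counterexample, and prove the statement for operators with convex domain and closed graph.

*Keywords:* Premonotone operators, local monotonicity, maximal monotone operators.

*Mathematics Subject Classification:* 47H05, 47H04.

## 1. Introduction

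We identify a point-to-set operator $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$ with its graph, and write $\operatorname{dom}T=\{x:T(x)\neq\emptyset\}$. The operator is *monotone* if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in T$, and *maximal monotone* if, in addition, it has no proper monotone extension. By Minty's Theorem [7], adding the identity to a maximal monotone operator produces a surjective one.

Iusem, Kassay and Sosa [4] obtained surjectivity results of this kind for a wider class. For a function $\sigma:\mathbb R^n\to\mathbb R_+$, the operator $T$ is called *$\sigma$-premonotone* if

$$\langle u-v,x-y\rangle\ge-\sigma(y)\|x-y\|\qquad\text{for all }(x,u),(y,v)\in T, \tag{1}$$

and *premonotone* if this holds for some $\sigma$. Such operators were studied further in [1], [2] and [5]. Put

$$\sigma_T(y)=\max\left\{0,\ \sup_{v\in T(y)}\ \sup_{x\ne y,\ u\in T(x)}\frac{\langle v-u,x-y\rangle}{\|x-y\|}\right\}, \tag{2}$$

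so that $\sigma_T=0$ outside $\operatorname{dom}T$. Then (1) holds exactly when $\sigma\ge\sigma_T$. As in [2], a premonotone operator $T$ is *maximal premonotone* if it has no proper extension $T'$ with $\sigma_{T'}=\sigma_T$.

The main result of Alizadeh, Iusem and Sosa Sandoval [2, Theorem 2.2] gives an explicit $\sigma$ for operators that have convex domain, are bounded on bounded sets and are monotone outside a bounded set $B$. Their proof, the only one we know, distinguishes three positions of $x$ and $y$ relative to $B$ and divides the third case in two. In the last subcase it uses a continuity argument to locate a point of the segment $[y,x]$ in a thin shell around $B$.

We keep from [2] the idea of carrying an estimate along this segment. However, we cut the segment into equal short steps, chosen without reference to $B$, and check that each step preserves the desired inequality. This removes the classification of the endpoints, the shell and the continuity argument. Passing along a segment in short steps is a standard way to deduce global monotonicity from local monotonicity. For results of that type see [3, Lemma 3.4] and [6, Theorem 3.1]. The second proof of the latter, which propagates the monotonicity inequality from a fixed endpoint, is close in spirit to ours.

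Section 2 contains the proof and two corollaries. Section 3 is independent of it and concerns the conjecture, proposed in [5], that every maximal premonotone operator contains a maximal monotone one. The case $n=1$ is asserted in [2, Proposition 5.1]. With the above definition of maximality that assertion is false, and we prove it under the additional assumptions of convex domain and closed graph.

## 2. Operators that are monotone outside a bounded set

**Definition 2.1.** An operator $T$ is *monotone outside* $B\subset\mathbb R^n$ if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in T$ with $x,y\notin B$. It is *bounded on bounded sets* if $\bigcup_{x\in A}T(x)$ is bounded whenever $A$ is.

For $\varepsilon>0$ let $B^\varepsilon=\{x\in\mathbb R^n:\operatorname{dist}(x,B)\le\varepsilon\}$. The supremum of an empty set of norms is taken to be $0$.

**Theorem 2.2** ([2, Theorem 2.2]). *Let $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$ have convex domain, be bounded on bounded sets, and be monotone outside a bounded set $B$. Then, for every $\varepsilon>0$, $T$ is $\sigma$-premonotone with*

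$$\sigma(y)=\alpha+\sup_{v\in T(y)}\|v\|,\qquad\text{where}\quad\alpha=\sup_{x\in B^\varepsilon,\ u\in T(x)}\|u\|. \tag{3}$$

**Proof.** The boundedness assumptions make $\sigma$ finite. Take $(x,u),(y,v)\in T$ with $x\ne y$, and let $e=(x-y)/\|x-y\|$. Divide the segment from $y$ to $x$ into equal steps of length at most $\varepsilon$, by points $y=x_0,x_1,\dots,x_N=x$. Since the domain is convex, we can choose $u_k\in T(x_k)$, with $u_0=v$ and $u_N=u$. We show by induction that

$$\langle u_k-v,e\rangle\ge-\sigma(y)\qquad(0\le k\le N). \tag{4}$$

For $k=0$ the left side is zero. Let $k\ge1$. If $x_k\in B^\varepsilon$, then $\|u_k-v\|\le\alpha+\|v\|\le\sigma(y)$, which gives (4). If not, then $x_k$ and $x_{k-1}$ both lie outside $B$, so monotonicity gives $\langle u_k,e\rangle\ge\langle u_{k-1},e\rangle$, and (4) is inherited from $k-1$.

For $k=N$, multiplying (4) by $\|x-y\|$ gives (1). $\square$

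Monotonicity was applied only to neighboring points, and the value of $\sigma(y)$ mattered only at points of $B^\varepsilon$. The same induction therefore shows that the supremum in (2) can be computed on $B^\varepsilon$ alone, under a weaker hypothesis.

**Corollary 2.3.** *Let $T$ have convex domain, let $B\subset\mathbb R^n$ be any set, and let $\varepsilon>0$. Suppose that $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in T$ with $x,y\notin B$ and $\|x-y\|\le\varepsilon$. Then, as an equality in $[0,+\infty]$,*

$$\sigma_T(y)=\max\left\{0,\ \sup_{v\in T(y)}\ \sup_{x\in B^\varepsilon\setminus\{y\},\ u\in T(x)}\frac{\langle v-u,x-y\rangle}{\|x-y\|}\right\}. \tag{5}$$

*In particular, $T$ is $\sigma$-premonotone with $\sigma$ as in (3), provided that this function is finite.*

**Proof.** Let $r$ be the right side of (5). Clearly $r\le\sigma_T(y)$, so we may assume that $r$ is finite. Repeat the induction with $r$ in place of $\sigma(y)$. If $k\ge1$ and $x_k\in B^\varepsilon$, then $\langle u_k-v,e\rangle\ge-r$ by the definition of $r$, because $e=(x_k-y)/\|x_k-y\|$. The rest is unchanged, and so $\sigma_T(y)\le r$. Finally, $r\le\sigma(y)$ by the Cauchy–Schwarz inequality. $\square$

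As an application, the continuity of $\varphi$ and the condition $\varphi(a)\le\varphi(b)$ in [2, Corollary 2.7] can be replaced by boundedness on bounded sets.

**Corollary 2.4.** *Let $a<b$, and let $\varphi:\mathbb R\to\mathbb R$ be bounded on bounded sets and nondecreasing on each of $(-\infty,a]$ and $[b,\infty)$. Then, for every $\varepsilon>0$, $\varphi$ is $\sigma$-premonotone with*

$$\sigma(t)=\sup_{s\in[a-\varepsilon,b+\varepsilon]}|\varphi(s)|+|\varphi(t)|.$$

**Proof.** Let $B=[a,b]$ and $\delta=\min\{\varepsilon,b-a\}$. Two points outside $B$ at distance at most $\delta$ lie on the same side of $B$. Apply Corollary 2.3 with $\delta$ in place of $\varepsilon$, and note that $B^\delta\subset B^\varepsilon$. $\square$

## 3. The one-dimensional conjecture on maximal premonotone operators

In this section $n=1$. Condition (1) then says that $u-v\le\min\{\sigma(x),\sigma(y)\}$ whenever $(x,u),(y,v)\in T$ and $x<y$. Given a premonotone operator $T$, call a pair $(z,w)$ *admissible* if

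$$\begin{aligned}u-w&\le\min\{\sigma_T(x),\sigma_T(z)\}&&\text{for all }(x,u)\in T\text{ with }x<z,\\ w-v&\le\min\{\sigma_T(y),\sigma_T(z)\}&&\text{for all }(y,v)\in T\text{ with }y>z.\end{aligned} \tag{6}$$

Adding an admissible pair to $T$ leaves $\sigma_T$ unchanged. Conversely, every pair in an extension $T'$ with $\sigma_{T'}=\sigma_T$ is admissible. Hence $T$ is maximal premonotone if and only if it coincides with its set of admissible pairs.

The first part of the next result uses the midpoint function of [2], defined here with strict inequalities.

**Proposition 3.1.** *Let $T:\mathbb R\to\mathcal P(\mathbb R)$ be maximal premonotone with convex domain, and let $I=\operatorname{int}(\operatorname{dom}T)$.*

(i) *There is a nondecreasing function $c:I\to\mathbb R$ with $c(z)\in T(z)$ for all $z\in I$.*

(ii) *If the graph of $T$ is closed, then $T$ contains a maximal monotone operator.*

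**Proof.** (i) For $z\in I$ put

$$a(z)=\inf\bigcup_{y>z}T(y),\qquad b(z)=\sup\bigcup_{x<z}T(x),\qquad c(z)=\frac{a(z)+b(z)}2.$$

Both unions are nonempty, and any $w\in T(z)$ satisfies $a(z)\ge w-\sigma_T(z)$ and $b(z)\le w+\sigma_T(z)$. Thus $a$, $b$ and $c$ are finite, and $b(z)-a(z)\le2\sigma_T(z)$. All three functions are nondecreasing.

If $(x,u)\in T$ and $x<z$, then $b(z)\ge u$ and $a(z)\ge u-\sigma_T(x)$. Hence

$$u-c(z)\le\frac{b(z)-a(z)}2\le\sigma_T(z),\qquad u-c(z)\le\frac{u-a(z)}2\le\sigma_T(x).$$

This is the first line of (6) for $w=c(z)$, and the second line is symmetric. By maximality, $c(z)\in T(z)$.

(ii) The operator $T$ is nonempty, since every pair is admissible for the empty operator. By (6) and maximality, each $T(z)$ is an interval. This interval is unbounded above if $z$ is the largest point of $\operatorname{dom}T$, and unbounded below if $z$ is the smallest. In particular, if $\operatorname{dom}T=\{z\}$, then $T=\{z\}\times\mathbb R$, which is maximal monotone.

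Otherwise $I\ne\emptyset$. Extend $c$ to $\mathbb R$ by $-\infty$ on the left of $I$ and by $+\infty$ on the right of $I$, and set

$$M(z)=\{w\in\mathbb R:c(z-)\le w\le c(z+)\}.$$

Filling in the jumps of a nondecreasing function $\mathbb R\to[-\infty,+\infty]$ that is finite somewhere always gives a maximal monotone operator [8, Section 24]. So $M$ is maximal monotone.

Since $T$ is closed, $T(z)$ contains each of the limits $c(z-)$ and $c(z+)$ that is finite. This gives $M(z)\subset T(z)$ for $z\in I$. At a right endpoint $z$ of $I$, either $M(z)$ is empty, or $c(z-)$ is finite and $M(z)=[c(z-),\infty)\subset T(z)$. A left endpoint is treated in the same way, and $M(z)$ is empty at all other points. Therefore $M\subset T$. $\square$

We end with two examples showing that neither closedness nor convexity of the domain can be omitted in (ii). Both use the following observation. If $M\subset\mathbb R\times[-1,1]$ is maximal monotone, then

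$$m(z):=\sup\big(\{-1\}\cup\{u:(x,u)\in M,\ x<z\}\big)\in M(z)\qquad\text{for all }z\in\mathbb R, \tag{7}$$

because adding $(z,m(z))$ to $M$ preserves monotonicity.

**Example 3.2.** Let $Z=\{-1,-\frac12,-\frac13,\dots\}$ and

$$T(x)=\begin{cases}\{1\}&\text{if }x\ge0,\\ \{0\}&\text{if }x\in Z,\\ [-1,1]&\text{otherwise.}\end{cases}$$

Then $\operatorname{dom}T=\mathbb R$. By (2), $\sigma_T$ equals $0$, $1$ and $2$ in these three cases, respectively.

To see that $T$ is maximal premonotone, let $(z,w)$ be admissible and test (6) against the following points of $T$.

- A point $(x,1)$ with $x<\min\{z,-1\}$ gives $w\ge1-\sigma_T(z)=\min T(z)$.
- A point $(y,1)$ with $y>\max\{z,0\}$ gives $w\le1$, since $\sigma_T(y)=0$.
- If $z\in Z$, a point $(y,-1)$ with $y\in(z,0)\setminus Z$ gives $w\le0$.

Thus $w\in T(z)$ in every case.

Suppose now that $M\subset T$ is maximal monotone. By (7), $M(z)$ is nonempty, and hence equal to $\{0\}$, for every $z\in Z$. Every negative number lies to the left of a point of $Z$, so monotonicity gives $m(0)=0$. By (7) again, $0\in M(0)\subset T(0)=\{1\}$, a contradiction.

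This example disproves [2, Proposition 5.1], and with it the conjecture in the form stated there. The proof in [2] ends by asserting that a maximal monotone extension of $c$ stays inside $T$. Here $c$ is $0$ on $(-\infty,0)$ and $1$ on $[0,\infty)$, so its maximal monotone extension contains $\{0\}\times[0,1]$, which $T$ does not.

**Example 3.3.** Let $T(x)=[-1,1]$ for $|x|\ge1$, and $T(x)=\emptyset$ otherwise. The graph is closed, and $\sigma_T$ equals $2$ on the domain and $0$ elsewhere. An admissible pair $(z,w)$ satisfies $1-\sigma_T(z)\le w\le-1+\sigma_T(z)$, and so belongs to $T$. Thus $T$ is maximal premonotone. Since $T(0)=\emptyset$, (7) shows that it contains no maximal monotone operator.

## References

[1] M. H. Alizadeh, N. Hadjisavvas, M. Roohi: *Local boundedness properties for generalized monotone operators*, J. Convex Analysis 19 (2012) 49–61.

[2] M. H. Alizadeh, A. N. Iusem, W. Sosa Sandoval: *Some recent results on premonotone operators*, J. Convex Analysis 31 (2024) 853–866.

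[3] N. H. Chieu, G. M. Lee, B. S. Mordukhovich, T. T. A. Nghia: *Coderivative characterizations of maximal monotonicity for set-valued mappings*, arXiv:1501.00307 (2015).

[4] A. N. Iusem, G. Kassay, W. Sosa: *An existence result for equilibrium problems with some surjectivity consequences*, J. Convex Analysis 16 (2009) 807–826.

[5] A. N. Iusem, W. Sosa: *On diametrically maximal sets, maximal premonotone operators and bifunctions*, J. Nonlinear Var. Analysis 4 (2020) 253–271.

[6] P. D. Khanh, V. V. H. Khoa, J. E. Martínez-Legaz, B. S. Mordukhovich: *Relationships between global and local monotonicity of operators*, arXiv:2403.20227 (2024).

[7] G. J. Minty: *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962) 341–346.

[8] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).
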